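\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,natbib,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{propB}{Proposition B.1}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ATE}{ATE}
\DeclareMathOperator{\WATE}{WATE}

\title{Controlling for unobservables of any dimension\\ with chains of friends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When friends resemble each other in unobserved confounders, a network can stand in for those confounders. Under asymptotic homophily, \citet{starck} obtains root-$n$ inference with at most five continuous unobservables and, if degrees are bounded, for an effect averaged over the giant component. This paper lifts both restrictions for covariates on a torus. An estimator that extrapolates along chains of friends is root-$n$ normal around the unweighted average treatment effect in every dimension $d\ge2$, even with bounded degrees, if smoothness exceeds $d/4$ and the mean degree exceeds a constant. It is efficient when degrees diverge, however slowly. Lower bounds show that $d/4$ cannot be reduced and that a condition on the mean degree is necessary.
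\end{abstract}

\section{Introduction}

Traits such as ability or motivation affect both treatments and outcomes, and they are seldom recorded. They also affect who befriends whom. \citet{starck} turns this into a method of causal inference. In his model of \emph{asymptotic homophily}, links form between people whose $d$ characteristics lie within a distance of order $1/s_n$, and the selectivity $s_n$ grows with the sample size $n$. Friends then serve as comparison groups. \medskip

His main result, Theorem 2.3, is a root-$n$ central limit theorem for an average of such comparisons. It has two limitations, both of which he points out. First, its rate conditions allow at most five continuous unobservables, however smooth the regression functions are. Second, when the mean degree is bounded, a positive fraction of people have no usable comparison group. The estimand is then a weighted average treatment effect (WATE) on the giant component, rather than the average treatment effect (ATE). \medskip

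This paper addresses both limitations. A comparison with friends is biased because friends are close but not identical. Local polynomials cannot remove the bias, since the discrepancies are unobserved. However, the bias evolves regularly as one passes to friends of friends and beyond, so it can be extrapolated back to chains of length zero. With $L$ derivatives, the remaining bias of the average effect is of order $s_n^{-2L}$. \medskip

People without a comparison group must be represented by similar people who have one. This requires the probability of having such a group, which depends on unobservables and on an unknown link function. I recover it by capture and recapture: people found near an individual in one random part of the network are checked for connections to another part. Repeating the correction a fixed number of times makes its bias negligible at the root-$n$ scale. \medskip

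The resulting estimator of the ATE has error $O_p(n^{-1/2}+s_n^{-2L})$ (Theorem \ref{main}). For bounded or slowly growing degrees, it is root-$n$ normal as soon as $L>d/4$. Two lower bounds complement this result (Theorem \ref{lower}). For smooth link functions the exponent of the rate is minimax, and when the mean degree is a small constant no estimator of the ATE is uniformly root-$n$ consistent. These results place the covariates on a torus. Appendix B treats covariates in $\mathbb{R}^d$ and any bounded mean degree, with a WATE as the target and again no limit on the dimension.

\paragraph{Related literature}

The model is that of \citet{starck}, whose estimator builds on \citet{linhan}. \citet{auerbach22} controls for a latent variable with network data in a partially linear model, and \citet{auerbach21} reduces the bias of that estimator by a jackknife over bandwidths. \citet{mcfowland} adjust for estimated latent positions, and \citet{gjorgjevski} study regression by averaging over neighbors. The present estimator does not estimate positions or distances. \medskip

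With observed covariates, the effect of dimension on matching is known from \citet{abadie}. \citet{holzmann} avoid it with local polynomial fits, and \citet{viel} study the role of the boundary. \citet{robins09} show that smoothness $d/4$ is needed for root-$n$ estimation even when covariates are observed. Replacing the covariates by a network of bounded degree therefore need not raise this threshold. \medskip

Several tools are borrowed. The extrapolation is iterated twicing, whose small-bias property is due to \citet{nhr}. The use of a separate fold for each factor follows \citet{neweyrobins}. The weights combine capture--recapture weighting \citep{alho} with a series correction in the spirit of \citet{robins08}. Their analysis uses contour and restart arguments from percolation theory \citep{durrett}.

\section{Controlling for unobservables with chains of friends}

\subsection{Notation and baseline assumptions}

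The vectors $(Y_i(0),Y_i(1),T_i,X_i)$, $i=1,\dots,n$, are i.i.d. The researcher sees $T_i\in\{0,1\}$, $Y_i=Y_i(T_i)$ and an undirected network $W$. No component of $X_i$ needs to be observed. Let $f$ be the density of $X_i$ and $p(x)=\PP[T_i=1\mid X_i=x]$. Write $p_1=p$, $p_0=1-p$ and $f_t=p_tf$. The mean and variance of $Y_i(t)$ given $X_i=x$ are $\mu_t(x)$ and $\sigma_t^2(x)$. The target is $\ATE=\E[Y_i(1)-Y_i(0)]$. \medskip

For real $L>0$, $C^L$ is the space of functions with bounded derivatives up to order $\lceil L\rceil-1$, those of top order being H\"older with exponent $L-\lceil L\rceil+1$. Put $\beta=\min\{L,1\}$.

\begin{assumption}[Causal inference]\label{a1}
$(Y_i(0),Y_i(1))$ is independent of $T_i$ given $X_i$, the function $p$ is bounded away from $0$ and $1$, and $0<\E[\sigma_0^2(X_i)+\sigma_1^2(X_i)]<\infty$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a2}
The functions $f,p,\mu_0,\mu_1$ belong to $C^L$ for some $L>0$.
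\end{assumption}

\begin{assumption}[Support]\label{a3}
$X_i$ takes values in the torus $\mathbb{T}^d=\mathbb{R}^d/\mathbb{Z}^d$, with its Euclidean distance $\|x-y\|$, and $f$ is bounded away from zero.
\end{assumption}

\citet{starck} states his results for a compact subset of $\mathbb{R}^d$, but his bias expansions integrate over the whole space and contain no boundary terms. Assumption \ref{a3} makes the absence of a boundary explicit. Appendix B shows that a uniform result needs some restriction on the support.

\subsection{Network formation}

\begin{assumption}[Regular asymptotic homophily]\label{a4}
$W_{ij}=\one\{\eta_{ij}\le g(s_n\|X_i-X_j\|)\}$, where the $\eta_{ij}=\eta_{ji}$ are uniform on $[0,1]$ and independent of each other and of all other variables. The function $g:[0,\infty)\to[0,1]$ is nonincreasing, and $0<\int_{\mathbb{R}^d}g(\|z\|)\|z\|^q\,dz<\infty$ for every $q\ge0$. Moreover, $s_n\to\infty$ and $\lambda_n=ns_n^{-d}\to\lambda\in(0,\infty]$.
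\end{assumption}

This is Definition 2.1 b) of \citet{starck} with a tail condition that Gaussian and compactly supported links satisfy. His theorem asks for fewer moments, but also for $L$ derivatives of $g$. Here $g$ may be discontinuous. Expected degrees are of order $\lambda_n$. Neither $g$ nor $s_n$ is known to the researcher.

\subsection{Estimation under asymptotic homophily}

Fix integers $M,k$ and a real number $\gamma$ such that
\[
M\ge2\lceil L/2\rceil,\qquad 0<\gamma\le\frac{\beta}{9d},\qquad k\ge\frac{4d+6}{\gamma}.
\]
An upper bound on $d$ is enough to choose them. Let $N=\lceil n^\gamma\rceil$, $J=1+M+4Mk$ and $n_0=(n-n^{2/3})/J$. Draw $J$ independent Poisson numbers with mean $n_0$, and form disjoint random folds of these sizes. Their total size is $\tilde n$. The event $\tilde n\notin[1,n]$ has vanishing probability, and the estimator may be set to zero on it.

\subsubsection{Comparison groups}

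Fix a treatment status $t$ and define
\begin{gather*}
Ku(x)=\frac{\int g(s_n\|x-y\|)u(y)\,dy}{\int g(s_n\|y\|)\,dy},\qquad \Lambda=n_0\int g(s_n\|y\|)\,dy\asymp\lambda_n,\\
\rho_t=\Lambda Kf_t,\qquad \pi_t=1-e^{-\rho_t},\qquad A_tu=\frac{K(f_tu)}{Kf_t}.
\end{gather*}
The comparison group of a person at $x$ consists of her friends of status $t$ in a designated fold other than her own. Its size is Poisson with mean $\rho_t(x)$, so it is nonempty with probability $\pi_t(x)$. When it is nonempty, the expected group average of $u(X_j)$ is $A_tu(x)$. \medskip

If groups were never empty, averaging outcomes along chains of $\ell$ friends in distinct folds would estimate $A_t^\ell\mu_t$. The coefficients $c_\ell=(-1)^{\ell-1}\binom M\ell$, $1\le\ell\le M$, sum to one and satisfy
\begin{equation}\label{binom}
\sum_{\ell=1}^Mc_\ell A_t^\ell\mu_t=\mu_t-(I-A_t)^M\mu_t .
\end{equation}
The next lemma, with $b=1/Kf_t$ and $v=1/p_t$, bounds the last term and its population mean.

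\begin{lemma}\label{bias}
Let Assumptions \ref{a2} and \ref{a4} hold on $\mathbb{T}^d$ or $\mathbb{R}^d$. Let $b,u,v$ be bounded in $C^L$, with $b$ bounded below by a positive constant, uniformly in $n$. Then $\Delta u=b\{uKf_t-K(f_tu)\}$ satisfies
\[
\sup|\Delta^Mu|=O(s_n^{-L}),\qquad \int f_t\,v\,\Delta^Mu=O(s_n^{-2L}).
\]
\end{lemma}

\subsubsection{Weights for empty comparison groups}

To offset empty groups, each step of a chain needs a weight with mean $1/\pi_t(x)$, up to an error much smaller than $n^{-1/2}$. \medskip

Take four folds $B,D,B',D'$ that do not contain $i$. Let $G_i(B)$ indicate that at least $N$ members of $B$ can be reached from $i$ by paths through $B$. In that case, let $\mathcal P_i$ be the first $N$ members found by breadth-first search, with ties broken by i.i.d.\ uniform labels. Let $S_i(D)$ indicate that $i$ has a friend of status $t$ in $D$. Call $i$ \emph{captured} if $G_i(B)S_i(D)=1$. The other two folds estimate the probability of capture:
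\[
\hat\vartheta_i=\frac1N\sum_{j\in\mathcal P_i}G_j(B')S_j(D'),\qquad
w_i=\frac{G_i(B)}{\max\{\hat\vartheta_i,1/2\}},\qquad \zeta_i=1-w_iS_i(D),
\]
with $w_i=0$ if $G_i(B)=0$. Repeat this on $k$ disjoint quadruples of folds to obtain $(w_{ia},\zeta_{ia})$, $a=1,\dots,k$, and set
\[
\Omega_i=\sum_{a=1}^kw_{ia}\prod_{a'<a}\zeta_{ia'} .
\]
The construction requires that, for a constant $\lambda_0$ and all large $n$,
\begin{equation}\label{degree}
\lambda_n\ge\lambda_0\ \text{ if }d\ge2,\qquad \lambda_n\ge\lambda_0\ln n\ \text{ if }d=1 .
\end{equation}

\begin{lemma}\label{weights}
Let Assumptions \ref{a1}--\ref{a4} hold. There is a finite $\lambda_0$, depending only on $d,g,J$ and the upper and lower bounds on $f$ and $p$, such that (\ref{degree}) implies the following. For individuals $i,i'$, possibly equal, located at $x,x'$ and outside the $4k$ folds,
\begin{enumerate}
\item[a)] $|\Omega_i|\le2k$ and $\E|\Omega_i-1|\le Ce^{-c\lambda_n}$;
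\item[b)] $|\pi_t(x)\E[\Omega_i]-1|\le Cn^{-2}$;
\item[c)] $\big|\E[(\pi_t(x)\Omega_i-1)(\pi_t(x')\Omega_{i'}-1)]\big|\le Ce^{-c\lambda_n}(1+s_n\|x-x'\|)^{-d-1}+Cn^{-2}$.
\end{enumerate}
\end{lemma}

Here and below, $c$ and $C$ are positive constants that do not depend on $n$, $\lambda_n$ or the locations. Part b) removes the bias from empty groups. Part c) keeps the variance of order $1/n$, although each weight uses a growing part of the network.

\subsubsection{ATE inference}

Arrange the folds in a cycle and let $\Pi_0$ be one of them. For $1\le\ell\le M$, let $\Pi_\ell$ be the members of status $t$ in the $\ell$-th following fold. Divide the remaining folds, in order, into $M$ sets of $4k$. For $i\in\Pi_{\ell-1}$, let $\mathcal C_i$ be the friends of $i$ in $\Pi_\ell$, and compute $\Omega_i$ from the $\ell$-th set. Put $\omega_{ij}=\Omega_i/|\mathcal C_i|$ for $j\in\mathcal C_i$, and $\omega_{ij}=0$ otherwise. For $i\in\Pi_0$, impute
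\[
\hat Y_i(t)=\sum_{\ell=1}^Mc_\ell\sum_{j_1\in\Pi_1,\dots,j_\ell\in\Pi_\ell}\omega_{ij_1}\omega_{j_1j_2}\cdots\omega_{j_{\ell-1}j_\ell}Y_{j_\ell}.
\]
Let each fold serve as $\Pi_0$ in turn, and average over all their members:
\[
\widehat{\ATE}=\frac1{\tilde n}\sum_i\big(\hat Y_i(1)-\hat Y_i(0)\big).
\]
With $\varepsilon_i=Y_i-\mu_{T_i}(X_i)$, define
\[
\phi_i=\mu_1(X_i)-\mu_0(X_i)-\ATE+\frac{(2T_i-1)\varepsilon_i}{p_{T_i}(X_i)},\qquad V^*=\E[\phi_i^2].
\]
Thus $V^*$ is the efficiency bound of \citet{hahn} for a researcher who observes $X_i$.

\begin{theorem}[ATE inference in any dimension]\label{main}
Let Assumptions \ref{a1}--\ref{a4} and (\ref{degree}) hold, with $\lambda_0$ as in Lemma \ref{weights}.
\begin{enumerate}
\item[a)] $\widehat{\ATE}-\ATE=O_p(n^{-1/2}+s_n^{-2L})$, uniformly over laws that satisfy Assumptions \ref{a1}--\ref{a3} with common bounds.
\item[b)] If $\sqrt n\,s_n^{-2L}\to0$, then
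\[
\sqrt{n/V_n}\,(\widehat{\ATE}-\ATE)\overset d\to\mathcal N(0,1)
\]
for deterministic $V_n$ with $\liminf V_n>0$ and $\limsup|V_n-V^*|\le C\lambda^{-1/2}$.
\item[c)] If in addition $\lambda=\infty$, then $\sqrt n(\widehat{\ATE}-\ATE)=n^{-1/2}\sum_{i=1}^n\phi_i+o_p(1)$.
\end{enumerate}
\end{theorem}

When $\lambda_n=n^{o(1)}$, the rate condition holds whenever $L>d/4$. Three derivatives, the least that Theorem 2.3 of \citet{starck} assumes, now allow $d\le11$. Two derivatives and chains of length two allow $d\le7$. Every dimension is allowed with enough smoothness. The limit is centered at the ATE of the whole population, including people with no friends. \medskip

Confidence intervals follow from the device of \citet{ibragimov}. Split the sample at random into a fixed number $m\ge2$ of groups of size $\lfloor n/m\rfloor$, and compute the estimator on each induced network. The $m$ estimates are i.i.d. If the groups satisfy the conditions of part b), the continuous mapping theorem shows that their $t$-statistic, centered at the ATE, converges to Student's law with $m-1$ degrees of freedom. The usual $t$-interval therefore has asymptotically exact coverage, whether or not $\lambda$ is finite.

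\begin{remark}
The constants have not been optimized. The number of folds is large, and the $\lambda_0$ given by the proof is far above the threshold for a giant component. The theorem makes no claim about performance with four or five friends per person. Proposition B.1 applies to every finite $\lambda$.
\end{remark}

\subsubsection{Limits to inference}

Let $\mathcal M$ be the set of laws on $\mathbb{T}^d$ satisfying Assumption \ref{a1} with $f\equiv1$, $1/4\le p\le3/4$, $|Y_i(t)|\le1$, and $p,\mu_0,\mu_1$ in a fixed, sufficiently large ball of $C^L$. Call an error $r_n$ \emph{unavoidable} if
\[
\liminf_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{\mathcal M}\ \PP[|\hat\tau-\ATE|\ge r_n]\ge1/2,
\]
where $\hat\tau$ may use the network, all treatments and outcomes, $g$ and $s_n$.

\begin{theorem}[Lower bounds]\label{lower}
Let Assumption \ref{a4} hold.
\begin{enumerate}
\item[a)] If $z\mapsto g(\|z\|)$ is a Schwartz function and $\lambda_n=n^{o(1)}$, the error $n^{-2L/d-\epsilon}$ is unavoidable for every $\epsilon>0$.
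\item[b)] There is $\lambda_1>0$, depending only on $d$ and $g$, such that if $\lambda<\lambda_1$, the error $n^{-2/5}$ is unavoidable for every $L$.
\end{enumerate}
\end{theorem}

Part a) covers the Gaussian link. Under its conditions and (\ref{degree}), Theorem \ref{main} a) and the usual parametric lower bound show that the minimax rate is $n^{-\min\{1/2,\,2L/d\}+o(1)}$. In particular, uniform root-$n$ estimation fails for $L<d/4$. Part b) shows that the degree condition cannot be dropped. The range between $\lambda_1$ and $\lambda_0$ remains open.

\section*{Appendix A: Proofs}

Write $h=1/s_n$ and $\|\xi\|_q=(\E|\xi|^q)^{1/q}$. Throughout, $n$ is large, and $\lambda_0$ is increased when needed. In the proofs of Lemma \ref{weights} and Theorem \ref{main}, I ignore the constraint $\tilde n\le n$, which changes the estimator with vanishing probability. The folds are then independent Poisson processes of intensity $n_0f$, whose points carry treatments, outcomes and labels. Three standard facts are used. In the first two, $\Pi$ is a Poisson process with intensity measure $\nu$.
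\begin{enumerate}
\item[(i)] Mecke's formula: $\E\sum_{y\in\Pi}F(y,\Pi)=\int\E F(y,\Pi\cup\{y\})\,\nu(dy)$ \citep[Theorem 4.1]{last}.
\item[(ii)] Poincar\'e's inequality: $\V[F(\Pi)]\le\int\E[(F(\Pi\cup\{y\})-F(\Pi))^2]\,\nu(dy)$ for square-integrable $F$ \citep[Theorem 18.7]{last}.
\item[(iii)] If centered variables $\xi_1,\dots,\xi_m$ have a dependency graph of bounded degree, the Kolmogorov distance from their standardized sum to $\mathcal N(0,1)$ is at most $Cm\max_a\E|\xi_a|^3/\V[\sum_a\xi_a]^{3/2}$ \citep[Theorem 2.7]{chenshao}.
\end{enumerate}

\subsection*{Lemma \ref{bias}}

\begin{proof}
We have $Ku(x)=\int\kappa(z)u(x+hz)\,dz$ for a symmetric probability density $\kappa$ whose moments are bounded in $n$. Hence
\begin{align*}
\Delta u(x)=b(x)\int\kappa(z)\Big[&\tfrac12f_t(x)\{2u(x)-u(x+hz)-u(x-hz)\}\\
&-\{f_t(x+hz)-f_t(x)\}\{u(x+hz)-u(x)\}\Big]dz .
\end{align*}
Let $u$ lie in the unit ball of $C^a$, where $a\le L$. If $a>2$, Taylor's formula with integral remainder bounds the second difference by $Ch^2\|z\|^2$, and each first difference by $Ch\|z\|$, in the norm of $C^{a-2}$. This space is an algebra, so $\Delta:C^a\to C^{a-2}$ has norm $O(h^2)$. If $a\le2$, the second difference is uniformly at most $C(h\|z\|)^a$, and each first difference is at most $C(h\|z\|)^{a/2}$. Then $\sup|\Delta u|\le Ch^a$.

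Since $\Delta$ is also bounded in the supremum norm, $\sup|\Delta^ju|=O(h^L)$ for $u$ bounded in $C^L$ and any fixed $j\ge m=\lceil L/2\rceil$. Finally, $\Delta$ is symmetric in $L^2(f_t/b)$ because $K$ is symmetric. Therefore
\[
\int f_tv\,\Delta^Mu=\int\frac{f_t}{b}\,\Delta^m(bv)\,\Delta^{M-m}u=O(h^{2L}).\qedhere
\]
\end{proof}

\subsection*{Lemma \ref{weights}}

\begin{proof}
Abbreviate $G_i=G_i(B)$, $S_i=S_i(D)$, $H_i=G_iS_i$ and $\vartheta(x)=\E[H_i]$. Since $0\le w_i\le2$, we have $|\zeta_i|\le1$ and $|\Omega_i|\le2k$. The geometric constructions in Steps 1--3 measure lengths in units of $h$, so the folds have intensity between $c\lambda_n$ and $C\lambda_n$.

\paragraph{Step 1: logarithmic degrees.}
Choose $\epsilon>0$ with $g(2\epsilon\sqrt d)>0$. Take two cubes that share a face and have side in $[\epsilon/2,\epsilon]$. Call them \emph{joined} if both contain members of $B$ and these members induce a connected graph. If they are not joined, either one is empty or some two members have no common friend in the two cubes. By (i), this has probability at most $C\lambda_n^2e^{-c\lambda_n}$, which is at most $e^{-c\lambda_n}$ after reducing $c$.

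Suppose $\lambda_n\ge\lambda_0\ln n$, and tile the torus by $O(n)$ such cubes. Outside an event of probability $Cne^{-c\lambda_n}$, the folds $B$ and $B'$ are each connected with at least $N$ members, $i$ has friends of status $t$ in $B$ and $D$, and every member of $B$ has such friends in $B'$ and $D'$. For the first quadruple, this gives $w_{i1}=1$ and $\zeta_{i1}=0$, so $\Omega_i=1$. Also $1-\pi_t\le e^{-c\lambda_n}$ and $ne^{-c\lambda_n}\le\min\{n^{-2},e^{-c\lambda_n/2}\}$. All three claims follow.

From now on, $d\ge2$ and $\lambda_0\le\lambda_n<\lambda_0\ln n$. Then $N=o(s_n)$, so the regions below do not wrap around the torus.

\paragraph{Step 2: reaching $N$ individuals.}
Take an individual at $z$, a signed coordinate vector $e$, and a coordinate vector $e'\perp e$. Consider the cubes of side $\epsilon$ centered at
\[
z+\epsilon(a+\tfrac12)e+\epsilon a'e',\qquad 0\le a,a'\le N .
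\]
Let $E_m(z)$ be the event that this individual has a friend from $B$ in cube $(0,0)$, and that a sequence of joined cubes leads from $(0,0)$ to a cube with $\max\{a,a'\}=m$. This event depends only on cubes with indices at most $m$. On $E_N(z)$, at least $N$ members of $B$ can be reached from $z$.

Suppose the cluster of joined cubes containing $(0,0)$ has largest index $m<N$. Its outer boundary is a self-avoiding dual path from one axis to the other that crosses only unjoined pairs. The path has some length $l>m$ and starts within distance $l$ of the origin, so there are at most $l3^l$ candidates of length $l$. Each crosses at least $l/7$ pairs with no cube in common, and such pairs are independent. Summing $l3^le^{-c\lambda_nl/7}$ over $l>m$ gives, for large $\lambda_0$,
\begin{equation}\label{peierls}
\PP[E_N(z)^c]\le e^{-c\lambda_n}\le\tfrac12,\qquad \PP[E_m(z)\setminus E_N(z)]\le e^{-m}\quad(1\le m\le N).
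\end{equation}
In particular $1-\vartheta\le Ce^{-c\lambda_n}$, and we may assume $\vartheta\ge1/2$.

\paragraph{Step 3: capture is nearly local.}
I claim that
\begin{equation}\label{covH}
|\Cov(H_i,H_{i'})|\le Ce^{-c\lambda_n}\{(1+s_n\|x-x'\|)^{-1}+N^{-1}\}.
\end{equation}
Put $i$ at the origin and let $Q(r)=[-r,r]^d$. Let $\mathcal K_r$ be the members of $B$ reachable from $i$ through $B\cap Q(r)$. For $4\le R\le N$, let $G_i^R$ indicate that $|\mathcal K_R|\ge N$ or $\mathcal K_R\not\subset Q(R/2)$.

Let $\mathcal L$ be the event that a link with an endpoint in $Q(R)$ is longer than $\sqrt R$. By (i) and the moments of $g$, $\PP[\mathcal L]\le C\lambda_n^2R^{-2}$. Outside $\mathcal L$, $G_i^R=0$ implies $G_i=0$, and $S_i$ equals its version computed within $Q(R)$.

To bound $\PP[G_i^R=1,G_i=0,\mathcal L^c]$, reveal the points of $B$ in increasing order of supremum norm, each with its links to $i$ and to earlier points. Let $m=\lceil\sqrt R\rceil$ and $u_0=0$. Let $r_j$ be the first $r>u_{j-1}$ at which a point $z_j$ of norm $r$ belongs to $\mathcal K_r$, and set $u_j=r_j+\epsilon(m+1)$. If $r_j\le R$, use the cubes of Step 2 at $z_j$, with $e$ pointing out of $Q(r_j)$.

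These cubes lie outside $Q(r_j)$. By the strong Markov property, (\ref{peierls}) holds conditionally on everything revealed up to $r_j$. Moreover, $E_m(z_j)$ is decided by time $u_j$.

If $G_i^R=1$ and $G_i=0$, some path from $i$ leaves $Q(R/2)$. Outside $\mathcal L$, its first exit from $Q(u_{j-1})$ shows that $r_j\le u_{j-1}+\sqrt R$ whenever $u_{j-1}\le R/2$. Thus $r_j\le R$ for all $j\le j_0=\lfloor c\sqrt R\rfloor$. None of the events $E_N(z_j)$ occurs, since $G_i=0$. So either all the $E_m(z_j)$, $j\le j_0$, fail, or some $E_m(z_j)\setminus E_N(z_j)$ occurs. The probability of this is at most $2^{-j_0}+j_0e^{-m}\le CR^{-2}$.

Hence $H_i$ agrees with an indicator determined inside $Q(R)$, except with probability $C\lambda_n^2R^{-2}$. Take $R=\min\{N,s_n\|x-x'\|/(3\sqrt d)\}$. The cubes around $i$ and $i'$ are disjoint, so $|\Cov(H_i,H_{i'})|\le C\lambda_n^2R^{-2}$ if $R\ge4$. Step 2 also bounds the covariance by $Ce^{-c\lambda_n}$. The geometric mean of these bounds gives (\ref{covH}) for $R\ge4$, and the second bound suffices for $R<4$.

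\paragraph{Step 4: accuracy of the recapture rate.}
First,
\begin{equation}\label{slow}
|\vartheta(x)-\vartheta(y)|\le CN\lambda_n\|x-y\|^\beta .
\end{equation}
Indeed, breadth-first search decides $G_i$ after listing the friends of at most $N$ individuals, located at $z_1,z_2,\dots$. Given the past, the new friends of the $r$-th form a Poisson process with intensity
\[
n_0f(\cdot)\,g(s_n\|\cdot-z_r\|)\prod_{r'<r}\{1-g(s_n\|\cdot-z_{r'}\|)\}.
\]
Compare the searches from $x$ and $y$ in coordinates centered at their starting points. While they agree, their intensities differ by at most $C\lambda_n\|x-y\|^\beta$ in $L^1$. This bounds the probability that a coupling of the two fails at that step. The same bound applies to $S_i$, which proves (\ref{slow}).

Outside an event of probability $O(n^{-1})$, no link within $B\cup\{i\}$ is longer than $Nh$, and every ball of radius $h$ contains at most $C\ln^2n$ members of $B$. Condition on such a configuration with $G_i=1$. All of $\mathcal P_i$ lies within $N^2h$ of $x$. By (\ref{slow}), the conditional mean of $\hat\vartheta_i$ is within $CN^3\lambda_nh^\beta=O(1/N)$ of $\vartheta(x)$.

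For the conditional variance, apply (\ref{covH}) to $(B',D')$ for pairs in $\mathcal P_i$ more than $Rh$ apart, and bound the other covariances by one. This gives $C(R^{-1}+N^{-1}R^d\ln^2n)$. Take $R=N^{1/(d+1)}$. Since $\vartheta\ge1/2$, we obtain, with $\eta=\gamma/(2d+3)$,
\begin{equation}\label{pilot}
\|\zeta_i-\{1-H_i/\vartheta(x)\}\|_2\le4\|G_i(\hat\vartheta_i-\vartheta(x))\|_2\le Cn^{-\eta}.
\end{equation}

\paragraph{Step 5: conclusion.}
By Step 2,
\[
\E|w_i-1|\le\PP[G_i=0]+2\E[G_i(1-\hat\vartheta_i)]\le Ce^{-c\lambda_n}.
\]
Also $|\zeta_i|\le|w_i-1|+1-S_i$ and $|\Omega_i-1|\le|w_{i1}-1|+2k|\zeta_{i1}|$. This proves a).

By (\ref{covH}) and (\ref{pilot}),
\begin{equation}\label{zeta}
|\E\zeta_i|\le Cn^{-\eta},\qquad |\E[\zeta_i\zeta_{i'}]|\le Ce^{-c\lambda_n}(1+s_n\|x-x'\|)^{-1}+Cn^{-\eta}.
\end{equation}
As $w_i$ and $S_i$ are independent, $\pi_t(x)\E w_i=1-\E\zeta_i$. The quadruples are i.i.d., so $\pi_t(x)\E\Omega_i=1-(\E\zeta_i)^k$. Since $k\eta\ge2$, b) follows.

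For c), let $S_{ia}$ be the value of $S_i$ in quadruple $a$. Telescoping gives
\[
\pi_t(x)\Omega_i-1=\sum_{a=1}^kw_{ia}\{\pi_t(x)-S_{ia}\}\prod_{a'<a}\zeta_{ia'}-\prod_{a=1}^k\zeta_{ia}.
\]
Multiply the expressions for $i$ and $i'$, and factor each expectation over quadruples. The two final products contribute $(\E[\zeta_i\zeta_{i'}])^k$. This obeys the bound in c), by (\ref{zeta}), $k\ge d+1$ and $k\eta\ge2$.

Every other term contains, for some $a$, the centered factor $\pi_t(x)-S_{ia}$ or its analogue for $i'$. The other individual's factor from that quadruple is affine in her own indicator $S$, with bounded coefficients independent of $D$. Each such term is therefore at most $C|\Cov(S_i,S_{i'})|$ in absolute value.

For $i=i'$ this covariance is at most $e^{-c\lambda_n}$. For $i\ne i'$, let $\varrho\le\min\{\rho_t(x),\rho_t(x')\}$ be the expected number of their common friends of status $t$ in $D$. Then
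\[
0\le\Cov(S_i,S_{i'})=e^{-\rho_t(x)-\rho_t(x')}(e^\varrho-1)\le\varrho e^{-c\lambda_n}.
\]
A common friend is at least $\|x-x'\|/2$ away from one of the two. Hence $\varrho\le C\lambda_n(1+s_n\|x-x'\|)^{-d-1}$, and c) follows.
\end{proof}

\subsection*{Theorem \ref{main}}

\begin{proof}
Let $\delta_n=\lambda_n^{-1/2}+h^\beta$. In Steps 1 and 2, fix $t$ and the choice of $\Pi_0$, and drop $t$ from $A,\rho,\pi$. The total weight reaching $j\in\Pi_\ell$ is given by
\[
\theta_0\equiv1,\qquad \theta_\ell(j)=\sum_{i\in\Pi_{\ell-1}}\theta_{\ell-1}(i)\,\omega_{ij}.
\]
A location used in place of an individual refers to an extra member inserted at that location, with independent link shocks. Put $r_0=1$ and $r_\ell=1/p_t$ for $\ell\ge1$, so that $\Pi_\ell$ has intensity $n_0f/r_\ell$.

\paragraph{Step 1: total weights.}
For each integer $q\ge1$ and each $\ell\le M$, I claim that
\begin{equation}\label{theta}
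\sup_y\|\theta_\ell(y)-r_\ell(y)\|_q\le C_q\delta_n,\qquad \sup_y|\E\theta_\ell(y)-r_\ell(y)|\to0 .
\end{equation}
We use the following inequality, valid when the variables $e(i)$ do not involve the links of the inserted point $y$:
\begin{equation}\label{friendsum}
\Big\|\sum_{i\in\Pi_{\ell-1}}W_{iy}e(i)\Big\|_q\le C_q\lambda_n\sup_x\frac{\|e(x)\|_{2q}}{1+s_n\|x-y\|}.
\end{equation}
To see it, let $P=\sum_iW_{iy}$, a Poisson variable with mean $O(\lambda_n)$. H\"older's inequality bounds the $q$-th power of the sum by $P^{q-1}\sum_iW_{iy}|e(i)|^q$. By (i), the expectation of this is at most
\[
Cn_0\int g(s_n\|x-y\|)\,\E[(1+P)^{q-1}|e(x)|^q]\,dx .
\]
Cauchy--Schwarz and the moments of $g$ give (\ref{friendsum}).

The claim is trivial for $\ell=0$. Suppose it holds for $\ell-1$ and all $q$. With $\mathcal C_i$ computed before $y$ is inserted,
\begin{equation}\label{recursion}
\theta_\ell(y)=\sum_{i\in\Pi_{\ell-1}}W_{iy}\frac{\theta_{\ell-1}(i)\Omega_i}{1+|\mathcal C_i|}.
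\end{equation}
For a member inserted at $x$, the variables $\theta_{\ell-1}(x)$, $\Omega_x$ and $|\mathcal C_x|$ are independent. The last is Poisson with mean $\rho(x)\asymp\lambda_n$, so $\|\rho(x)/(1+|\mathcal C_x|)-1\|_{2q}\le C_q\lambda_n^{-1/2}$. By Lemma \ref{weights} a) and the induction hypothesis, the fraction in (\ref{recursion}) is within $C_q\delta_n/\lambda_n$ of $r_{\ell-1}(x)/\rho(x)$ in $\|\cdot\|_{2q}$.

By (\ref{friendsum}), $\theta_\ell(y)$ is then within $C_q\delta_n$, in $\|\cdot\|_q$, of $\sum_iW_{iy}r_{\ell-1}(X_i)/\rho(X_i)$. This compound Poisson sum has mean
\[
K(f/Kf_t)(y)=1/p_t(y)+O(h^\beta),
\]
and its $j$-th cumulant is $O(\lambda_n^{1-j})$. This proves the first half of (\ref{theta}). For the second half, $\E[1/(1+|\mathcal C_x|)]=\pi(x)/\rho(x)$, so (i) and (\ref{recursion}) give
\[
\E\theta_\ell=K\Big(\frac{f}{Kf_t}\cdot\frac{\E\theta_{\ell-1}}{r_{\ell-1}}\cdot\pi\,\E\Omega\Big).
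\]
Lemma \ref{weights} b) completes the induction.

\paragraph{Step 2: one link of a chain.}
Let $\nu_\ell(u)=\sum_{j\in\Pi_\ell}\theta_\ell(j)u(X_j)$. For $u$ bounded in $C^L$, I claim that
\begin{equation}\label{onestep}
\|\nu_\ell(u)-\nu_{\ell-1}(Au)\|_2\le C\sqrt n\,\delta_n,\qquad |\E[\nu_\ell(u)-\nu_{\ell-1}(Au)]|\le C/n .
\end{equation}
Let $\bar u_i$ be the average of $u(X_j)$ over $\mathcal C_i$, or zero if $\mathcal C_i$ is empty. The difference equals $U_1+U_2$, where
\begin{align*}
U_1&=\sum_{i\in\Pi_{\ell-1}}\theta_{\ell-1}(i)\,\Omega_i\{\bar u_i-\pi(X_i)Au(X_i)\},\\
U_2&=\sum_{i\in\Pi_{\ell-1}}\theta_{\ell-1}(i)\{\pi(X_i)\Omega_i-1\}Au(X_i).
\end{align*}

Condition on $\Pi_{\ell-1}$ and its weights $\theta_{\ell-1}$ and $\Omega$. Then $U_1$ is a centered function of the Poisson process $\Pi_\ell$, whose points are marked by their links to $\Pi_{\ell-1}$. Inserting a point at $y$ changes $U_1$ by $\sum_iW_{iy}e(i)$, where
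\[
e(i)=\theta_{\ell-1}(i)\,\Omega_i\,\frac{u(y)-\bar u_i}{1+|\mathcal C_i|}.
\]
Given their number, the members of $\mathcal C_x$ are i.i.d.\ with density proportional to $g(s_n\|x-\cdot\|)f_t$. Jensen's inequality gives $\|\bar u_x-u(x)\|_8\le C(h^\beta+e^{-c\lambda_n})$. Hence $\|e(x)\|_4\le C\delta_n\lambda_n^{-1}(1+s_n\|x-y\|)$. Now (ii) and (\ref{friendsum}) give $\E[U_1^2]\le Cn\delta_n^2$.

Next let $\Gamma(x,x')$ denote the bound in Lemma \ref{weights} c). The folds that define these $\Omega_i$ are independent of $(\Pi_{\ell-1},\theta_{\ell-1})$. Using $2|ab|\le a^2+b^2$, then (i), Cauchy--Schwarz and (\ref{theta}),
\[
\E[U_2^2]\le C\,\E\sum_i\theta_{\ell-1}(i)^2\sum_{i'}\Gamma(X_i,X_{i'})\le Cn(\lambda_ne^{-c\lambda_n}+n^{-1})\le Cn\delta_n^2 .
\]
Lemma \ref{weights} b) gives $|\E U_2|\le C/n$. This proves (\ref{onestep}).

\paragraph{Step 3: linearization.}
By definition,
\[
\sum_{i\in\Pi_0}\hat Y_i(t)=\sum_{\ell=1}^Mc_\ell\nu_\ell(\mu_t)+\sum_{\ell=1}^Mc_\ell\sum_{j\in\Pi_\ell}\theta_\ell(j)\varepsilon_j .
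\]
The operator $A$ is bounded on $C^L$, uniformly in $n$. Repeated use of (\ref{onestep}), followed by (\ref{binom}), replaces the first sum by $\nu_0(\mu_t)-\nu_0((I-A)^M\mu_t)$. The error has mean $O(1/n)$ and variance $O(n\delta_n^2)$. By Lemma \ref{bias}, $\nu_0((I-A)^M\mu_t)$ has mean $O(nh^{2L})$ and variance $O(nh^{2L})=O(n\delta_n^2)$.

Given covariates, treatments, folds, labels and links, the $\varepsilon_j$ are independent and centered. By (i) and (\ref{theta}), replacing $\theta_\ell(j)$ by $1/p_t(X_j)$ in the second sum makes a centered error of variance $O(n\delta_n^2)$.

Now sum over the $J$ choices of $\Pi_0$. Each fold takes each position $\ell$ once, and $\sum_\ell c_\ell=1$. Therefore
\begin{equation}\label{linear}
Z:=\tilde n(\widehat{\ATE}-\ATE)=\sum_i\phi_i+R_n,\qquad |\E R_n|\le C(n^{-1}+nh^{2L}),\quad \V[R_n]\le Cn\delta_n^2,
\end{equation}
where the sum runs over the $\tilde n$ members of the folds. We have $\V[\sum_i\phi_i]=Jn_0V^*$ and $n-\tilde n=O_p(n^{2/3})$. The constants depend on the law only through the assumed bounds. This proves a). It also proves c), since $\delta_n\to0$ when $\lambda=\infty$.

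Put $V_n=\V[Z]/n$. Then (\ref{linear}) gives $\limsup|V_n-V^*|\le C\lambda^{-1/2}$. The coefficient of $\varepsilon_j$ in $Z$ is $\pm\sum_\ell c_\ell\theta_\ell(j)$, each term coming from the choice of $\Pi_0$ that puts $j$ in $\Pi_\ell$. The conditional variance formula, (i), Jensen's inequality and the second half of (\ref{theta}) give
\[
\liminf V_n\ge\sum_{t=0}^1\int\frac{\sigma_t^2}{p_t^2}f_t>0 .
\]

\paragraph{Step 4: normality with bounded degrees.}
Only b) with $\lambda<\infty$ remains. Suppose first that the $\varepsilon_j$ are bounded. Then $\xi_i=\hat Y_i(1)-\hat Y_i(0)-\ATE$ is bounded and is determined within network distance $M+2N$ of $i$.

Delete all links longer than $Nh$. Such a link exists with probability $O(n^{-q})$ for every $q$, so the deletion changes $Z$ by $o(1)$ in $\|\cdot\|_2$. Afterwards, $\xi_i$ depends only on the individuals within distance $3N^2h$ of $X_i$ and the links among them.

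Tile the torus by cubes of side between $6N^2h$ and $12N^2h$, and sum the $\xi_i$ within each cube. Linking cubes that touch gives a dependency graph of bounded degree for these sums. There are $O(nN^{-2d})$ of them, each with third absolute moment $O(N^{6d})$. The total variance is at least $cn$. By (iii), the Kolmogorov distance to normality is $O(N^{4d}n^{-1/2})$, which vanishes because $4d\gamma\le4/9$.

In general, replace $\varepsilon_j$ by $\varepsilon_j\one\{|\varepsilon_j|\le a\}$, centered given $(X_j,T_j)$. By (i) and (\ref{theta}), this changes $Z$ by a centered variable of variance at most $Cn\E[\varepsilon_1^2\one\{|\varepsilon_1|>a\}]$. Letting $n\to\infty$ and then $a\to\infty$ gives $(Z-\E Z)/\sqrt{nV_n}\overset d\to\mathcal N(0,1)$. Finally, $\E Z=o(\sqrt n)$ by (\ref{linear}).
\end{proof}

\subsection*{Theorem \ref{lower}}

\begin{proof}
It suffices to find two laws in $\mathcal M$ whose ATEs differ by at least $2r_n$ and whose data distributions $P_0,P_1$ have vanishing total variation distance. In both parts, $Y_i(0)=0$ and $Y_i(1)\in\{-1,1\}$. The two laws share $p$, and $\mu_1=0$ under $P_0$. The first coordinate of $x$ is $x_1$.

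\paragraph{Part a)}
Let $m=\lceil n^{1/d+\epsilon/(4L)}\rceil$ and $\delta=cm^{-L}$ with $c$ small. Take $p(x)=\frac12+\delta\cos(2\pi mx_1)$ and, under $P_1$,
\[
\mu_1(x)=\delta\cos(2\pi mx_1)-\delta^2 .
\]
Both laws lie in $\mathcal M$, and their ATEs differ by $\delta^2\asymp n^{-2L/d-\epsilon/2}$. Since $\int p\mu_1=0$, the law of $(T_i,Y_i)$ is the same under both.

Given all treatments and outcomes, the $X_i$ are independent with densities of the form $1+a_1\cos(2\pi mx_1)+a_2\cos(4\pi mx_1)\le4$. I show that the conditional law of $W$ is then within $o(1)$ of its law under uniform $X_i$.

Multiply the link probability by a smooth cutoff equal to one at distances below $1/4$ and zero above $1/3$. This changes the network with probability at most $n^2g(s_n/4)\to0$, and makes the link probability smooth on the torus. Replace the densities by the uniform density one at a time.

When replacing that of $X_i$, condition on the other positions. Let $q_S(x)$ be the probability that the set of friends of $i$ is $S$ when $X_i=x$. It is a product of one factor for each $j\ne i$. Differentiate $r$ times by Leibniz's rule and sum absolute values over $S$. The undifferentiated factors sum to one, so
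\[
\sum_S|\partial_1^rq_S(x)|\le C_rs_n^r\Big(1+\sum_{j\ne i}(1+s_n\|x-X_j\|)^{-d-1}\Big)^r .
\]
The expectation of the right side is at most $C_rs_n^r(1+\lambda_n)^r$. Integrating by parts $r$ times against the two cosines, each replacement costs at most $C_r\{s_n(1+\lambda_n)/m\}^r$ in total variation. The $n$ replacements cost at most $n^{1-r\epsilon/(4L)+o(1)}$, which vanishes for large $r$.

\paragraph{Part b)}
Let $m=\lceil(\ln n)/30\rceil$, $\delta=n^{-0.34}$ and $p(x)=\frac12+\frac14\cos(2\pi x_1)$. Under $P_1$, take $\mu_1=\delta v$ with $v(x)=\cos(2\pi mx_1)/p(x)$. Then $|v|\le4$ and $\mu_1\to0$ in $C^L$. The ATEs differ by
\[
\delta\Big|\int v\Big|=\frac{4\delta}{\sqrt3}(2-\sqrt3)^m\ge cn^{-0.39}.
\]

Let $\mathcal K$ be the network component of individual $1$. Let $\mathcal H$ be generated by $W$, all treatments, all outcomes except $Y_1$, the positions outside $\mathcal K$, and the offsets $z_l=X_l-X_1$ for $l\in\mathcal K$. The network and treatments have the same law under $P_0$ and $P_1$. Given them, the treated outcomes are independent uniform signs under $P_0$. A sign with mean $a$ has Kullback--Leibler divergence at most $a^2$ from a uniform sign. The chain rule, Jensen's inequality and symmetry thus give, with expectations under the second law,
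\begin{equation}\label{KL}
\mathrm{KL}(P_1\Vert P_0)\le n\,\E\big[T_1\E[Y_1\mid\mathcal H]^2\big]\le4n\delta^2\,\E\big[T_1|\E[v(X_1)\mid\mathcal H]|\big].
\end{equation}

Counting spanning trees, the expected number of connected sets of size $j$ that contain individual $1$ is at most
\begin{equation}\label{trees}
\binom{n-1}{j-1}j^{j-2}\Big(h^d\int_{\mathbb{R}^d}g(\|z\|)\,dz\Big)^{j-1}\le(C_0\lambda_n)^{j-1}.
\end{equation}
Take $\lambda_1=e^{-10}/C_0$. Then $\PP[|\mathcal K|>m]\le e^{-10m}\le n^{-1/3}$.

Suppose $T_1=1$ and $|\mathcal K|=j\le m$. Given $\mathcal H$, the density of $X_1$ is proportional to $pQUV$, where
\begin{gather*}
Q(x)=\prod_{l\in\mathcal K\setminus\{1\}}p_{T_l}(x+z_l),\qquad U(x)=\prod_{l\in\mathcal K\setminus\{1\}}\{1+\delta T_lY_lv(x+z_l)\},\\
V(x)=\prod_{l\in\mathcal K}\prod_{l'\notin\mathcal K}\{1-g(s_n\|x+z_l-X_{l'}\|)\}.
\end{gather*}
The normalizing constant cancels when we integrate over the variables generating $\mathcal H$. By (\ref{trees}), size $j$ therefore contributes to the last expectation in (\ref{KL}) at most
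\[
(2C_0\lambda_n)^{j-1}\sup\E'\Big|\int\cos(2\pi mx_1)\,Q(x)U(x)V(x)\,dx\Big| .
\]
The supremum is over offsets, treatments and outcomes in $\mathcal K$. The expectation $\E'$ is over independent uniform positions outside $\mathcal K$. The factor $2^{j-1}$ counts treatment vectors, and the sum over outcomes is an average.

Replacing $U$ by one changes the integral by at most $Cj\delta$. The remaining integral has mean zero, because $\E'V$ is constant and $Q$ is a trigonometric polynomial of degree less than $m$. Moving one outside position changes it by at most $Cjh^d$. By the Efron--Stein inequality, its variance is at most $Cj^2/n$. Summing over $j$ in (\ref{KL}),
\[
\mathrm{KL}(P_1\Vert P_0)\le Cn\delta^2(\delta+n^{-1/2}+n^{-1/3})\to0 .
\]
Pinsker's inequality concludes the proof.
\end{proof}

\section*{Appendix B: Further results}

\subsection*{Euclidean covariates and any bounded mean degree}

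If a weighted effect is acceptable, neither Assumption \ref{a3} nor (\ref{degree}) is needed, and the network need not have a giant component. \medskip

Use $J=M+1$ Poisson folds $F_0,\dots,F_M$. For fixed $t$ and $i\notin F_\ell$, let $D_\ell u(i)$ be the average of $u(i)-u(j)$ over the friends $j\in F_\ell$ of status $t$, or zero if there are none. For $i\in F_0$, let $I_{it}$ indicate that $i$ has a friend of status $t$ in each of $F_1,\dots,F_M$. Set
\[
\tilde Y_i(t)=I_{it}Y_i-(D_1\cdots D_MY)(i),\qquad
\widehat{\WATE}=\frac{\sum_{i\in F_0}\{I_{i0}\tilde Y_i(1)-I_{i1}\tilde Y_i(0)\}}{\sum_{i\in F_0}I_{i0}I_{i1}} .
\]
The target is the effect among people who have all their comparison groups:
\[
\WATE_n=\frac{\int(\mu_1-\mu_0)(\pi_0\pi_1)^Mf}{\int(\pi_0\pi_1)^Mf}.
\]

\begin{propB}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold on $\mathbb{T}^d$, or on $\mathbb{R}^d$ with $f$ compactly supported. If $d\ge1$, $0<\lambda<\infty$ and $L>d/4$, then
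\[
\sqrt{n/\tilde V_n}\,(\widehat{\WATE}-\WATE_n)\overset d\to\mathcal N(0,1)
\]
for deterministic $\tilde V_n$ bounded away from zero and infinity.
\end{propB}

\begin{proof}
Let $\xi_i=I_{i0}\tilde Y_i(1)-I_{i1}\tilde Y_i(0)-I_{i0}I_{i1}\WATE_n$ and $Z=\sum_{i\in F_0}\xi_i$.

\emph{Mean.} The outcome $Y_i$ cancels from $\tilde Y_i(t)$, and all other outcomes in it have status $t$. On functions of location, the expectation of $D_\ell$ is the operator $\Delta$ of Lemma \ref{bias} with $b=\Lambda\int_0^1e^{-r\rho_t}dr$. This $b$ meets the conditions of the lemma even where $f$ vanishes. Integrating out $F_M,\dots,F_1$ in turn gives
\[
\E[\tilde Y_i(t)\mid X_i=x]=\pi_t(x)^M\mu_t(x)-\Delta^M\mu_t(x).
\]
Given $X_i$, the indicator $I_{i,1-t}$ is independent of $\tilde Y_i(t)$. Lemma \ref{bias} with $v=\pi_{1-t}^M/p_t$ yields $\E Z=O(nh^{2L})=o(\sqrt n)$.

\emph{Variance.} Let $P_y$ count the individuals within network distance $M$ of a point inserted at $y$, including that point. Comparison with a Poisson branching process shows that its moments are bounded. The coefficient of that point's residual in $Z$ is $O(P_y)$, so the residuals contribute variance $O(n\E[\varepsilon_1^2])$. With all residuals set to zero, the insertion changes $Z$ by $O(P_y)$. Reveal the folds in order, each point marked by its links to earlier folds, and apply (ii) to each martingale increment. This gives $\V[Z]=O(n)$. The same argument shows that $n_0^{-1}\sum_iI_{i0}I_{i1}$ converges in probability to $\lim\int(\pi_0\pi_1)^Mf>0$.

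Given the other folds, $Z$ is compound Poisson, so $\V[Z]\ge n_0\E[\xi_i^2]$. Keep only the variance due to the residual of a friend who is the only one of status $t$ in $F_1$. By (i),
\[
\E[\xi_i^2]\ge n_0\iint f(x)e^{-\rho_t(x)}\pi_{1-t}(x)^M\,g(s_n\|x-y\|)\,\pi_t(y)^{M-1}\sigma_t^2(y)f_t(y)\,dx\,dy .
\]
By Fatou's lemma, the lower limit is at least $c\int f^{2M+1}\sigma_t^2$, which is positive for some $t$.

\emph{Normality.} Each $\xi_i$ is determined within network distance $M$ of $i$. Step 4 of the proof of Theorem \ref{main} therefore applies, with cubes covering the support of $f$. Slutsky's lemma concludes.
\end{proof}

\subsection*{The role of the support}

For $d\ge5$, no root-$n$ result for the ATE can hold uniformly over compact supports, even if $f$ is constant on its support and the regression functions are analytic. \medskip

Let $g=1$ on $[0,1.2]$ and $g=0$ on $[1.3,\infty)$. For $a\in\{0.01,0.05\}$, let $X_i$ be uniform on the union of the balls of radius $a/s_n$ centered at the points of $s_n^{-1}\mathbb{Z}^d\cap[0,1]^d$. On this support, the density is bounded above and below uniformly in $n$. Take $p(x)=\frac12+\frac14x_1$ and $Y_i(0)=0$, and let $Y_i(1)$ be Bernoulli with mean $1/(4p(X_i))$. \medskip

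The network is determined by the centers of the balls to which individuals belong. Given a center $z$, we have $\PP[T_i=1]=p(z)$ and $\PP[T_i=1,Y_i=1]=1/4$. The law of the data therefore does not depend on $a$. Yet $1/p$ is strongly convex in $x_1$ on the relevant range, so the two values of $\ATE=\E[1/(4p(X_i))]$ differ by at least $cs_n^{-2}$. This is at least of order $n^{-2/d}$, because $\lambda>0$. \medskip

The example uses supports that vary with $n$. Whether Theorem \ref{main} extends to a fixed domain with a smooth boundary, at which $f$ does not vanish, is left open.

\end{document}
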